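\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Jc}{J_{\mathrm{cen}}}
\newcommand{\Jd}{J_{\mathrm{dec}}}
\newcommand{\Ji}{J_{\mathrm{iDroop}}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{The exact worst-case price of decentralized inverter control\\ in heterogeneous linearized power systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic droop control (iDroop) can reduce frequency variance below that of standard droop control when the buses of a power network are identical, or scaled copies of one another. This paper removes that restriction and compares iDroop with all causal controllers. The setting is the linearized swing model with white power disturbances and white measurement noise, without delays or a penalty on control effort. Each bus has a noise temperature determined by its own parameters, and $\kappa$ denotes the ratio of the largest temperature to the smallest. We prove that the worst-case ratio between the frequency variances of the best decentralized controller and the best centralized controller is exactly $(\sqrt{2\kappa+2}-\sqrt\kappa)^2$. The lower bound holds against nonlinear, time-varying decentralized controllers designed with full knowledge of the network. iDroop, tuned at each bus from local data alone, meets this bound as its pole tends to zero, and is in that sense minimax optimal. We also show that, on any connected network with at least two buses and for almost all noise intensities, every droop controller is strictly outperformed by an iDroop controller with the same steady-state gains.
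\end{abstract}

\section{Introduction}

As synchronous machines are retired, inverters are asked to take over part of the task of regulating grid frequency~\cite{milano}. An inverter acts on a noisy frequency measurement. A larger gain therefore rejects more of the power disturbance but also injects more noise. The dynamic droop controller (iDroop) of Mallada~\cite{mallada} addresses this conflict with a first order filter whose high-frequency gain $\nu$ and corner frequency $\delta$ are chosen independently of its steady-state gain.

Jiang, Pates and Mallada~\cite[Theorem 2]{jpm} analyzed this controller on networks of identical buses. They proved that iDroop can be tuned to have a smaller $H_2$ norm than droop control, except in one degenerate case, and that the best iDroop tuning is an explicit gain $\nu^*$ with $\delta=0$. They later extended the analysis to buses that are scaled copies of one machine, with noise scaled accordingly~\cite{jpm2}. Both papers diagonalize the network, and both optimize within the iDroop family. They leave open whether iDroop retains its advantage under general heterogeneity, and whether another control law could do much better.

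Related work treats other aspects of these questions. Poolla, Bolognani and D\"orfler~\cite{poolla} bound the $H_2$ norm of a heterogeneous swing network by its extreme parameters. Pates~\cite{pates} solves several optimal control problems for passive reciprocal networks in closed form. Conditions under which an optimal filter or regulator is exactly decentralized appear in~\cite{arbelaiz,mccurdy}, and the loss caused by a finite communication radius is bounded in~\cite{shin}. The use of worst-case cost ratios to assess limited information in control design goes back at least to~\cite{langbort}.

This paper allows arbitrary positive bus parameters and an arbitrary connected graph in the delay-free linear model of~\cite{jpm}. We measure heterogeneity by the spread $\kappa\ge1$ of the bus noise temperatures, defined in~\eqref{eq:temp}, and put
\begin{equation}\label{eq:rho}
\rho(\kappa):=\big(\sqrt{2\kappa+2}-\sqrt\kappa\big)^2 .
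\end{equation}
Our main result (Theorem~\ref{th:main}) is that $\rho(\kappa)$ is exactly the worst-case price of forbidding communication between inverters. One half of it is that locally tuned iDroop with $\delta\to0$ is within this factor of every causal controller (Theorem~\ref{th:upper}). The other half is a family of networks on which no decentralized controller, linear or not, achieves an asymptotically smaller factor. The models of~\cite{jpm,jpm2} have $\kappa=1$, and $\rho(1)=1$.

We also extend the comparison with droop control (Theorem~\ref{th:droop}). On any connected network with at least two buses, and for almost all noise intensities, iDroop strictly improves on every droop controller, even one optimized for that network. Under explicit conditions on the gains, or for a damping-weighted variance, we identify the only exception exactly.

Some of the tools are borrowed from other fields. Noise temperatures, and the relation between the best velocity gain and the Kalman filter of a single particle, are familiar from feedback cooling~\cite{munakata,horowitz}. Wave variables and the branch-line coupler used in our construction are classical in microwave engineering~\cite{pozar}. The truncated series that limits signal propagation is an elementary form of the Lieb--Robinson argument~\cite{lieb}.

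\section{Preliminaries}

\subsection{Power Network Model}

\subsubsection*{Bus and Network Dynamics}
Consider $n$ buses joined by a connected graph with line weights $b_{ik}>0$ and Laplacian $L$. Starting from rest, the angles $\theta$, the frequency deviations $\omega$ and the integrated measurements $Y$ obey
\begin{equation}\label{eq:model}
d\theta=\omega\,dt,\qquad
M\,d\omega=-(D\omega+L\theta)\,dt+dU+K_p\,dw_p,\qquad
dY=\omega\,dt+K_\omega\,dw_\omega .
\end{equation}
The matrices $M,D,K_p,K_\omega$ are diagonal, with positive entries $M_i,D_i,k_{p,i},k_{\omega,i}$. The processes $w_p,w_\omega$ are independent standard Brownian motions, and $U_i$ is the energy injected by inverter $i$.

\subsubsection*{Inverter Dynamics}
iDroop is the law $\dot U=-C(s)\dot Y$, where $C=\diag(c_i)$ and
\[
c_i(s)=\frac{\nu_is+\delta_ir_i}{s+\delta_i},\qquad \nu_i\ge0,\quad\delta_i\ge0 .
\]
Here $r_i>0$ is the droop gain, written $R_{r,i}^{-1}$ in~\cite{jpm}. Droop control is the case $\nu_i=r_i$, and $\delta_i=0$ means the static gain $\nu_i$. The closed-loop map from power to frequency is
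\[
Z(s)=\big(Ms+D+C(s)+L/s\big)^{-1}.
\]
For $\re s\ge0$, $s\ne0$, the Hermitian part of $Z(s)^{-1}$ is at least $D$. There is thus no closed-loop pole in this region, and $\|Z(s)\|\le1/\min_iD_i$. In a mode with constant angle differences, frequencies and controller states, the $\omega_i$ are equal and $\sum_i(D_i+c_i(0))\omega_i=0$, so $\omega=0$ and $L\theta=0$. Hence the loop is stable modulo a common angle shift. For real $s>0$, the matrix $Z(s)^{-1}$ is irreducible and positive definite with nonpositive off-diagonal entries. Therefore
\begin{equation}\label{eq:pos}
Z_{ik}(s)>0\qquad\text{for all $i,k$ and all $s>0$.}
\end{equation}

\subsubsection*{State-Space Model}
Let $x=(L^{1/2}\theta,M^{1/2}\omega)\in\mathbf 1^\perp\times\R^n$, and set
\[
A_0=\begin{bmatrix}0&L^{1/2}M^{-1/2}\\-M^{-1/2}L^{1/2}&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\M^{-1/2}\end{bmatrix},\qquad A_D=A_0-BDB^\top .
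\]
Then $A_0^\top=-A_0$, $\omega=B^\top x$ and $dx=A_Dx\,dt+B(dU+K_p\,dw_p)$.

\subsection{Performance Measures}

\subsubsection*{Frequency Variance}
A \emph{controller} is a measurable nonanticipative map from $Y$ to a continuous $U$ with $U(0)=0$. We require the loop to be well posed, in the sense that it has a unique solution and that $U$ and $Y$ are adapted to the filtration $\cY_t$ of the measurements that would result from $U=0$; see~\cite{georgiou} for a discussion. This covers all proper linear controllers, and allows nonlinear and time-varying ones. A controller is \emph{decentralized} if each $U_i$ depends only on $Y_i$. Its design may use every parameter of the network. The cost is
\[
J=\liminf_{t\to\infty}\frac1t\int_0^t\Ex|\omega(t')|^2\,dt',
\]
which is the squared $H_2$ norm of~\cite{jpm} when the loop is linear, time invariant and stable. We write $\Jc$ and $\Jd$ for the infima of $J$ over all controllers and over decentralized controllers. The cost of iDroop is $\Ji(\nu,\delta)=\tr\Cov(\omega)$, where
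\begin{equation}\label{eq:cov}
\Cov(\omega)=\frac1{2\pi}\int_\R Z\,(K_p^2+CC^*K_\omega^2)\,Z^*\,d\Omega
\end{equation}
and transfer functions are evaluated at $s=j\Omega$.

\subsubsection*{Noise Temperatures}
An isolated bus with static gain $\nu$ has variance $g_i(\nu)/M_i$, where
\[
g_i(\nu)=\frac{k_{p,i}^2+\nu^2k_{\omega,i}^2}{2(D_i+\nu)} .
\]
The minimizer $\nu_i^*$ of $g_i$ was found in~\cite[Lemma 3]{jpm}. We call the minimum value $T_i$ the \emph{temperature} of bus $i$, and $\kappa$ the \emph{spread}:
\begin{equation}\label{eq:temp}
\nu_i^*=-D_i+\sqrt{D_i^2+k_{p,i}^2/k_{\omega,i}^2},\qquad T_i=k_{\omega,i}^2\nu_i^*,\qquad
\kappa=\frac{\max_iT_i}{\min_iT_i}.
\end{equation}
With $N=\diag(\nu_i^*)$ and $T=\diag(T_i)$,
\begin{equation}\label{eq:param}
K_\omega^2=TN^{-1},\qquad K_p^2=(2D+N)T .
\end{equation}
Conversely, \eqref{eq:param} realizes any positive diagonal $N$ and $T$. The spread does not involve $M$ or $L$. In the proportional model of~\cite{jpm2}, $D_i$, $k_{p,i}^2$ and $k_{\omega,i}^{-2}$ are proportional to the bus rating, so $\kappa=1$.

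Finally, let $J^*=\Ji(\nu^*,0)$ be the cost of the local tuning. By definition, $\Jc\le\Jd\le J^*$.

\section{Effect of Heterogeneous Noise and Disturbances}

This section compares iDroop first with the best centralized controller and then with droop control.

\subsection{$H_2$-norm Performance of Locally Tuned iDroop}

Put $A=A_0-B(D+N)B^\top$. By~\eqref{eq:param}, the state covariance $\Sigma$ under the local tuning and the stationary Kalman error covariance $P$ satisfy
\begin{align}
A\Sigma+\Sigma A^\top+2B(D+N)TB^\top&=0,\label{eq:lyap}\\
A_DP+PA_D^\top+B(2D+N)TB^\top-PBNT^{-1}B^\top P&=0.\label{eq:ric}
\end{align}
Here $P$ is the stabilizing solution, for which $A_D-PBNT^{-1}B^\top$ is Hurwitz. We will also use these equations with $D,N\succeq0$. The stabilizing solution still exists if $A$ is Hurwitz, since this gives the required stabilizability and detectability~\cite{ks}. The first lemma is a form of the separation principle.

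\begin{lemma}\label{lem:cen}
Every controller satisfies $\liminf_{t\to\infty}\Ex(y^\top\omega(t))^2\ge y^\top B^\top PBy$ for all $y\in\R^n$. Moreover, $\Jc=\tr(B^\top PB)$, and this infimum is approached by stabilizing linear controllers.
\end{lemma}

\begin{proof}
The state is the sum of the uncontrolled state and a $\cY_t$-measurable vector. Hence $x(t)$ is a $\cY_t$-measurable vector plus the Kalman error of the uncontrolled system. That error is centered Gaussian and independent of $\cY_t$, and its covariance $P(t)$ increases to $P$~\cite{ks}. This proves the lower bounds.

For the converse, let $Z_0=(Ms+D+L/s)^{-1}$. Let $F(s)$ be the stable, strictly proper Kalman filter that produces the estimate $\hat\omega^0$ of the uncontrolled frequency $\omega^0$. For $\mu>0$, use
\[
\dot U=-\frac{(Ms^2+Ds+L)F(s)}{s+\mu}\,\big(\dot Y-Z_0\dot U\big).
\]
This controller is stabilizing, because $Z_0$ is stable and the first factor is stable and proper. It gives $\omega=(\omega^0-\hat\omega^0)+\frac{\mu}{s+\mu}\hat\omega^0$. The first term has covariance $B^\top PB$, and the variance of the second tends to zero with $\mu$.
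\end{proof}

To compare $P$ with $\Sigma$, we write the dual of the filtering problem in wave variables. For a state vector $z$ and $\alpha\in L^2(\R_+;\R^n)$, let
\begin{equation}\label{eq:wave}
\dot f=A^\top f-B\sqrt{2N}\,\alpha,\quad f(0)=z,\qquad
\beta=\begin{bmatrix}\sqrt{2N}B^\top f+\alpha\\ \sqrt{2D}B^\top f\end{bmatrix}.
\end{equation}
Write $\beta=\varphi_z+\cS\alpha$, the sum of the free and forced responses. We use $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_T$ for the norm in which the square of each component belonging to bus $i$ has weight $T_i$.

\begin{lemma}\label{lem:wave}
Suppose that $D,N\succeq0$ and $T\succ0$ are diagonal and $A$ is Hurwitz. Then $\|\varphi_z\|=|z|$, $\|\cS\alpha\|=\|\alpha\|$ and $\langle\varphi_z,\cS\alpha\rangle=0$. Furthermore,
\begin{equation}\label{eq:var}
z^\top\Sigma z=\|\varphi_z\|_T^2,\qquad
z^\top Pz=\min_\alpha\big(\|\varphi_z+\cS\alpha\|_T^2+\|\alpha\|_T^2\big).
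\end{equation}
In particular, $P\preceq\Sigma$ and $(\min_iT_i)I\preceq\Sigma\preceq(\max_iT_i)I$.
\end{lemma}

\begin{proof}
We have $f(t)\to0$, and skew symmetry of $A_0$ gives $\frac d{dt}|f|^2=|\alpha|^2-|\beta|^2$. Thus $\|\beta\|^2=|z|^2+\|\alpha\|^2$ for all $z$ and $\alpha$, which yields the first three claims. The formula for $\Sigma$ is the integral solution of~\eqref{eq:lyap}.

Set $\Lambda=B^\top P-TB^\top$. Equation~\eqref{eq:ric} is equivalent to
$AP+PA^\top+2B(D+N)TB^\top=\Lambda^\top NT^{-1}\Lambda$. Consequently,
\[
\beta^\top\diag(T,T)\beta+\alpha^\top T\alpha+\frac d{dt}f^\top Pf
=2\big|T^{1/2}\alpha-(N/2)^{1/2}T^{-1/2}\Lambda f\big|^2 .
\]
Integration shows that the expression minimized in~\eqref{eq:var} is at least $z^\top Pz$. Equality holds for $\alpha=(N/2)^{1/2}T^{-1}\Lambda f$. This input is in $L^2$, since it gives $\dot f=(A_D-PBNT^{-1}B^\top)^\top f$.
\end{proof}

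\begin{theorem}[Guarantee of the local tuning]\label{th:upper}
Every network with spread $\kappa$ satisfies $\Sigma\preceq\rho(\kappa)P$, and hence $J^*\le\rho(\kappa)\Jc$. For any droop gains $r$ and any $\delta$ with $\max_i\delta_i\le\bar\delta$,
\begin{equation}\label{eq:delta}
\Ji(\nu^*,\delta)\le\big(1+c\sqrt{\bar\delta}\big)^2\rho(\kappa)\,\Jc .
\end{equation}
The constant $c$ depends only on positive upper and lower bounds for $M_i,D_i,k_{p,i},k_{\omega,i},r_i$, and not on $n$ or $L$.
\end{theorem}

\begin{proof}
Multiplying $T$ by a constant multiplies both $P$ and $\Sigma$ by that constant, so assume $T_i\in[1,\kappa]$. Let
\[
\vartheta=\frac{\kappa-1}{\sqrt2+\sqrt{\kappa(\kappa+1)}},\qquad\mu=1+\sqrt2\,\vartheta .
\]
Expanding the squares gives
\[
1-\vartheta^2=\bigg(\frac{\sqrt{\kappa+1}+\sqrt{2\kappa}}{\sqrt2+\sqrt{\kappa(\kappa+1)}}\bigg)^2=\frac1{\rho(\kappa)} .
\]
The quadratic $(u-\mu)^2-\vartheta^2u(u+1)$ is convex and vanishes at $u=1$ and $u=\kappa$. It is therefore nonpositive at every $T_i$. For real numbers $\varphi,\chi$, minimizing over $\chi$ now gives
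\[
T_i(\varphi+\chi)^2+\chi^2-2\mu\varphi\chi
\ge\Big(T_i-\frac{(T_i-\mu)^2}{T_i+1}\Big)\varphi^2\ge\frac{T_i\varphi^2}{\rho(\kappa)} .
\]
Apply this to the components of $\varphi_z(t)$ and $(\cS\alpha)(t)$, then sum and integrate. By Lemma~\ref{lem:wave}, the term containing $\mu$ vanishes and $\|\cS\alpha\|^2\le\|\alpha\|_T^2$. Thus~\eqref{eq:var} gives $z^\top Pz\ge z^\top\Sigma z/\rho(\kappa)$, and Lemma~\ref{lem:cen} gives the bound on $J^*$.

For~\eqref{eq:delta}, drive the tunings $(\nu^*,\delta)$ and $(\nu^*,0)$ with the same noise. Their frequencies differ by $-Z(C-N)\dot Y^*$, where $Z,C$ belong to the first loop and $\dot Y^*$ is the measurement in the second. Both $\|Z\|$ and the spectral density of $\dot Y^*$ are bounded in terms of the bus parameters. Also,
\[
|c_i(j\Omega)-\nu_i^*|\le|r_i-\nu_i^*|\,\frac{\bar\delta}{|j\Omega+\bar\delta|}.
\]
The difference therefore has total variance $O(n\bar\delta)$. Since $J^*\ge n\min_iT_i/\max_iM_i$, the triangle inequality finishes the proof.
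\end{proof}

By Lemma~\ref{lem:cen}, the factor $\rho(\kappa)$ also applies to each bus separately and to every linear combination of frequencies.

\subsection{Improvement over Droop Control}

Fix the droop gains $r$ and a positive diagonal weight $W$. The cost $J$ corresponds to $W=I$. We say that droop control is \emph{$W$-improvable} if there is a bus $i$ with the following property. For all but finitely many $\delta_i>0$, using iDroop at that bus alone, with a suitable $\nu_i$ arbitrarily close to $r_i$, strictly decreases $\tr(W\Cov(\omega))$.

In the next three lemmas, $Z=(Ms+\Gamma+L/s)^{-1}$ is the closed loop under droop control. The diagonal matrices $\Gamma,Q,S$ have entries
\[
\gamma_i=D_i+r_i,\qquad q_i=r_ik_{\omega,i}^2,\qquad S_i=k_{p,i}^2+r_i^2k_{\omega,i}^2 .
\]
Note that
\begin{equation}\label{eq:sign}
S_i-2\gamma_iq_i=k_{p,i}^2-(r_i^2+2D_ir_i)k_{\omega,i}^2\quad\text{has the sign of }\nu_i^*-r_i .
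\end{equation}
Define
\[
G(s)=\big(Q-Z(s)S\big)Z(-s)WZ(s),
\]
and call $(Q,S)$ \emph{stationary} if no diagonal entry of $G$ has a pole in $\re s>0$. This definition makes sense for all real diagonal $Q$ and $S$. We will use the identity
\begin{equation}\label{eq:ZZ}
Z(s)+Z(-s)=2Z(s)\Gamma Z(-s)=2Z(-s)\Gamma Z(s).
\end{equation}

\begin{lemma}\label{lem:grad}
For $\delta>0$, let
\begin{equation}\label{eq:grad}
h_i(\delta)=\frac1\pi\int_\R\frac{j\Omega}{j\Omega+\delta}\,G_{ii}(j\Omega)\,d\Omega .
\end{equation}
The pair $(Q,S)$ is stationary if and only if every $h_i$ vanishes identically. If the pair of a droop controller is not stationary, that controller is $W$-improvable.
\end{lemma}

\begin{proof}
Let $G_i^+$ be the sum of the principal parts of $G_{ii}$ in $\re s>0$, and let $a_i=\lim_{s\to\infty}sG_i^+(s)$. The function $G_{ii}$ is $O(s^{-2})$ and has no poles on the imaginary axis. Closing the contour to the right gives
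\[
h_i(\delta)=-2\big(a_i+\delta G_i^+(-\delta)\big).
\]
This rational function vanishes identically only if $G_i^+(s)=a_i/s$, which forces $G_i^+=0$. Otherwise it has finitely many zeros.

Now $c_i(s)=r_i+(\nu_i-r_i)s/(s+\delta_i)$. Differentiating~\eqref{eq:cov}, with $dZ=-Z(dC)Z$ and $Z(j\Omega)^*=Z(-j\Omega)$, shows that $h_i(\delta_i)$ is the derivative of $\tr(W\Cov(\omega))$ with respect to $\nu_i$ at $\nu_i=r_i$. When it is nonzero, a small change of $\nu_i$ in one direction lowers the cost.
\end{proof}

\begin{lemma}\label{lem:damp}
For every $W$, the pairs $(Q,S)=(qI,2q\Gamma)$ with $q\in\R$ are stationary. If $W$ is a multiple of $\Gamma$, there are no other stationary pairs.
\end{lemma}

\begin{proof}
For these pairs, \eqref{eq:ZZ} gives $G=-qZWZ$, which is stable. For the converse, take $W=2\Gamma$. Then $G_{ii}=F_i-(ZSZ)_{ii}$, where
\[
F_i(s)=\sum_k(2\gamma_kq_i-S_k)Z_{ik}(s)Z_{ik}(-s).
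\]
If $(Q,S)$ is stationary, $F_i$ has no poles in $\re s\ge0$. It is even and strictly proper, so $F_i=0$. Letting $s\to\infty$ and using $sZ(s)\to M^{-1}$, we get $S_i=2\gamma_iq_i$ for all $i$. Hence
$\sum_k\gamma_k(q_i-q_k)|Z_{ik}(j\Omega)|^2=0$ for all $\Omega$. Choose $i$ to maximize $q_i$. No $Z_{ik}$ vanishes identically, by~\eqref{eq:pos}, so all $q_k$ equal $q_i$.
\end{proof}

For other weights we use a closed-loop mode in which all buses move in the same direction.

\begin{lemma}\label{lem:perron}
Suppose the pair of a droop controller is stationary for some $W$. Then either $r=\nu^*$ and $\kappa=1$, or there are buses $i,k$ with $r_i<\nu_i^*$, $r_k>\nu_k^*$ and $T_k<T_i$.
\end{lemma}

\begin{proof}
For real $s$, let $\mu(s)$ be the smallest eigenvalue of $H(s)=s^2M-s\Gamma+L$. By the Perron--Frobenius theorem it is simple and has a positive unit eigenvector. Testing with $\mathbf 1$ shows that $\mu(s)<0$ for small $s>0$, whereas $\mu(s)>0$ for large $s$. Choose $\sigma>0$ with $\mu(\sigma)=0$, and let $\psi>0$ be the corresponding eigenvector. This zero is isolated because $\det H$ is a nonzero polynomial.

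Since $Z(-s)=-sH(s)^{-1}$,
\[
\lim_{s\to\sigma}\mu(s)G_{ii}(s)=-\sigma\,[(Q-Z(\sigma)S)\psi]_i\,[Z(\sigma)W\psi]_i .
\]
The left side is zero by stationarity, and the last factor is positive by~\eqref{eq:pos}. Thus $Z(\sigma)^{-1}Q\psi=S\psi$. In addition, $H(\sigma)\psi=0$ gives $Z(\sigma)^{-1}\psi=2\Gamma\psi$. Subtracting $Q$ times the second equation from the first yields
\[
\sigma\psi_i(S_i-2\gamma_iq_i)=\sum_{k\sim i}b_{ik}\psi_k(q_i-q_k)\qquad\text{for all }i .
\]
If the $q_i$ are equal, \eqref{eq:sign} gives $r=\nu^*$, and then the temperatures $T_i=q_i$ are equal. Otherwise, by connectedness, some maximizer $i$ of $q$ has a neighbor with a smaller value, and so $r_i<\nu_i^*$. In the same way, some minimizer $k$ has $r_k>\nu_k^*$. It follows that $T_k<q_k<q_i<T_i$.
\end{proof}

These lemmas give the comparison with droop control. Call the case $r=\nu^*$, $\kappa=1$ \emph{degenerate}.

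\begin{theorem}[Improvement over droop]\label{th:droop}
The following hold on every connected network.
\begin{enumerate}[(i)]
\item In the degenerate case, no controller has a smaller cost than droop control, for any weight.
\item In every other case, droop control is $\Gamma$-improvable. It is $W$-improvable for all $W$, including $W=I$, if in addition $\kappa=1$, or $r_i\le\nu_i^*$ for all $i$, or $r_i\ge\nu_i^*$ for all $i$.
\item Fix $M,D,L,W$ with $n\ge2$. For all $(k_{p,i},k_{\omega,i})_i$ outside a Lebesgue null set, droop control is $W$-improvable for every $r\in(0,\infty)^n$.
\item Suppose $g_i(r_i)=\bar g$ is the same at all buses. If $g_i(\nu_i)\le\bar g$ for all $i$, with at least one strict inequality, then iDroop has a strictly smaller variance than droop control at every bus, for all $\delta_1,\dots,\delta_n\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:cen} and Theorem~\ref{th:upper}, since $\rho(1)=1$. By~\eqref{eq:sign}, a droop controller has $(Q,S)=(qI,2q\Gamma)$ only in the degenerate case. Part (ii) then follows from Lemmas~\ref{lem:grad}--\ref{lem:perron}.

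For (iii), regard the equations $h_i(\delta)=0$, over all $i$ and $\delta$, as a linear system in $(Q,S)\in\R^{2n}$. Its coefficients are rational in $r$, since they can be computed from Lyapunov equations. Choose $r^0>0$ so that $D+\diag(r^0)$ is a multiple of $W$. By Lemma~\ref{lem:damp}, the system has rank $2n-1$ at $r^0$, so some minor of that order is a nonzero rational function of $r$. Outside its zero set $\mathcal N$, the only stationary pairs are $(qI,2q\Gamma)$. Every stationary droop controller therefore has $(r,S)$ in the set
\[
\mathcal E=\{(r,S):r\in\mathcal N\}\cup\{(r,S):S\text{ is a multiple of }D+\diag(r)\},
\]
which is null in $\R^{2n}$ because $n\ge2$.

For every $r$, stationarity also implies $\int G_{ii}(j\Omega)\,d\Omega=0$, that is,
\[
q_i=\frac{\int(ZSZ^*WZ)_{ii}\,d\Omega}{\int(Z^*WZ)_{ii}\,d\Omega}.
\]
The denominator is positive, so the right side is a smooth function of $(r,S)$. The same is true of $(k_{p,i}^2,k_{\omega,i}^2)=(S_i-r_iq_i,\,q_i/r_i)$. A smooth map between spaces of equal dimension sends $\mathcal E$ to a null set. For noise intensities outside that image, no $r$ is stationary, and Lemma~\ref{lem:grad} applies.

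For (iv), let $Z$ now be the iDroop closed loop. It is stable and $sZ(s)\to M^{-1}$, so
\[
M^{-1}=\frac1{2\pi}\int(Z+Z^*)\,d\Omega=\frac1{2\pi}\int 2Z(D+\re C)Z^*\,d\Omega .
\]
With $a_i=\Omega^2/(\Omega^2+\delta_i^2)$, we have $\re c_i=a_i\nu_i+(1-a_i)r_i$ and $|c_i|^2=a_i\nu_i^2+(1-a_i)r_i^2$. Combining these facts with~\eqref{eq:cov} gives
\[
\Cov(\omega)_{kk}-\frac{\bar g}{M_k}=\frac1\pi\sum_i(D_i+\nu_i)\big(g_i(\nu_i)-\bar g\big)\int a_i|Z_{ki}|^2\,d\Omega .
\]
The right side is zero for droop control. Under the hypothesis it is negative, by~\eqref{eq:pos}.
\end{proof}

For $\nu_i\ge0$, the inequality $g_i(\nu_i)<g_i(r_i)$ holds exactly when $\nu_i$ lies strictly between $r_i$ and $(k_{p,i}^2/k_{\omega,i}^2-D_ir_i)/(D_i+r_i)$. This interval contains $\nu_i^*$ whenever $r_i\ne\nu_i^*$. For identical buses, Theorems~\ref{th:upper} and~\ref{th:droop} thus recover~\cite[Theorem 2]{jpm}, with optimality over all controllers in place of optimality over iDroop tunings.

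Taking $r=\nu^*$ in (ii) shows that $\Jd<J^*$ whenever $\kappa>1$. On each such network, a designer who knows all the parameters can beat the local tuning. The next section shows that this advantage disappears in the worst case.

\section{Limits of Decentralized Control}

\subsection{A Worst-Case Network}

The construction mixes the noise of a hot bus and a cold bus and sends it along two long paths. One path ends in a good sensor. The other ends in a very light bus with a poor sensor, which dominates the cost. A centralized controller can use the good sensor to infer the wave reaching the light bus. We will show that a decentralized controller cannot deliver this information through the grid in time.

Fix $\kappa>1$ and set
\begin{equation}\label{eq:Tbar}
\bar T=\sqrt{2\kappa(\kappa+1)}-\kappa\in(1,\kappa),\qquad\text{so that}\qquad
\frac{\bar T+\kappa}{\kappa+2-\bar T}=\frac{\bar T}{\rho(\kappa)} .
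\end{equation}
Choose $\lambda>0$ with $(\kappa+\lambda^2)/(1+\lambda^2)=\bar T$, and put $h=\sqrt{1+\lambda^2}$. For a large odd integer $\ell$, let
\[
\varepsilon=\ell^{-1/2},\qquad\tau=\ell^{3/4}.
\]
Throughout this section, $o(1)$ refers to $\ell\to\infty$.

The buses are $u_0,\dots,u_{\ell+2}$ and $v_0,\dots,v_\ell$, with the following lines.
\begin{center}
\begin{tabular}{ll}
Lines & Weight\\\hline
$u_0v_0$ and $u_1v_1$ & $\lambda$\\
$u_0u_1$ and $v_0v_1$ & $h$\\
$u_ku_{k+1}$ and $v_kv_{k+1}$, for $1\le k<\ell$ & $1$\\
$u_\ell u_{\ell+1}$ & $\varepsilon$\\
$u_{\ell+1}u_{\ell+2}$ & $\varepsilon^3$
\end{tabular}
\end{center}
Take $M_i=L_{ii}$. The light bus is $o:=u_{\ell+2}$, and
\begin{equation}\label{eq:mass}
M_o=\varepsilon^3,\qquad M_o\sum_{i\ne o}M_i^{-1}=O(\varepsilon).
\end{equation}
Let $z_o$ be the unit state vector with $z_o^\top x=\sqrt{M_o}\,\omega_o$.

Call $\cP=(u_0,v_0,v_\ell)$ the \emph{ports}. For $\eta>0$, set $D=\eta I$. Set $\nu_i^*=1$ at the ports and $\nu_i^*=\eta$ elsewhere. Set $T_i=\kappa$ at $u_0$ and $T_i=1$ elsewhere. The noise intensities are given by~\eqref{eq:param}. In particular,
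\begin{equation}\label{eq:weak}
k_{\omega,i}^{-2}=\eta,\qquad k_{p,i}^2=3\eta\qquad(i\notin\cP).
\end{equation}
Write $P_\eta$ for the solution of~\eqref{eq:ric}.

The matrix $A$ remains Hurwitz at $\eta=0$. Indeed, by dissipation, an eigenvector whose eigenvalue $s$ has $\re s\ge0$ must have $\omega=0$ at the ports, and hence $(s^2M+L)\omega=0$. The equations at $u_0,v_0$ force $\omega=0$ at $u_1,v_1$. Continuing along the paths gives $\omega=0$ everywhere, and then $x=0$. Thus $P_0$ exists. For fixed $\ell$, the implicit function theorem gives $P_\eta\to P_0$ as $\eta\to0$, because the derivative of~\eqref{eq:ric} at a stabilizing solution is an invertible Lyapunov operator.

For the rest of this subsection, $\eta=0$. The free responses in~\eqref{eq:wave} then have only port components, and the other components of $\alpha$ do not affect $f$. We may therefore restrict all signals in~\eqref{eq:var} to the three ports. With $Z=(Ms+N+L/s)^{-1}$, the operator $\cS$ has transfer matrix $I-2Z_{\cP\cP}$, and $\varphi:=\varphi_{z_o}$ has Laplace transform $\hat\varphi=\sqrt{2M_o}\,Z_{\cP o}$. Define the orthonormal vectors
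\[
\xi_1=h^{-1}(1,-j\lambda,0)^\top,\qquad\xi_2=h^{-1}(-j\lambda,1,0)^\top,\qquad\xi_3=(0,0,1)^\top .
\]

\begin{lemma}\label{lem:freq}
Fix $\sigma\in\R$, and let $\Omega=1+\varepsilon\sigma/2$ and $\Delta(\sigma)=1+j\sigma-\sigma^2$. There is a number $E=E_\ell(\sigma)$ of modulus one such that
\[
\sqrt\varepsilon\,\hat\varphi(j\Omega)=\frac{\sqrt2\,jE}{\Delta(\sigma)}\,\xi_1+o(1),\qquad
\cS(j\Omega)\xi_3=jE\,\xi_2+o(1).
\]
\end{lemma}

\begin{proof}
We solve $Z(j\Omega)^{-1}\omega=F$ for a forcing supported on the ports. Let $F'\in\mathbb C^2$ be its value at $(u_0,v_0)$ and $F_3$ its value at $v_\ell$. Since $M-L$ is the weighted adjacency matrix,
\[
Z(j\Omega)^{-1}=N+\frac j\Omega\big((\Omega^2-1)M+(M-L)\big),\qquad\Omega^2-1=\varepsilon\sigma+O(\varepsilon^2).
\]
Put $X_k=(\omega_{u_k},\omega_{v_k})^\top$. For $2\le k<\ell$, the equations are $X_{k-1}+X_{k+1}=-2(\Omega^2-1)X_k$. Hence
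\[
X_k=\chi^{k-1}a+\chi^{1-k}a'\qquad(1\le k\le\ell)
\]
for some $a,a'\in\mathbb C^2$. Here $\chi+\chi^{-1}=-2(\Omega^2-1)$, $|\chi|=1$ and $\chi\to-j$. Let $E=\chi^{\ell-1}$, $y_1=\varepsilon\omega_{u_{\ell+1}}$ and $y_2=\varepsilon^2\omega_o$.

Eight equations remain, in the eight unknowns $X_0,a,a',y_1,y_2$. Write $R=\lambda\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Up to $o(1)$ errors in their coefficients, they are
\begin{align}
(I+jR)X_0+jhX_1&=F',& hX_0+RX_1+X_2&=0,\label{eq:e1}\\
\omega_{v_\ell}+j\omega_{v_{\ell-1}}&=F_3,&\omega_{u_{\ell-1}}+y_1&=0,\label{eq:e2}\\
\sigma y_1+\omega_{u_\ell}+y_2&=0,&\sigma y_2+y_1&=0,\label{eq:e3}
\end{align}
where
\[
X_1=a+a',\quad X_2=-j(a-a'),\quad X_\ell=Ea+\bar Ea',\quad X_{\ell-1}=j(Ea-\bar Ea').
\]
The matrix $\Theta=(I-jR)/h$ is symmetric and unitary, and its columns are the first two coordinates of $\xi_1$ and $\xi_2$. Using $\Theta+\Theta^{-1}=2I/h$, we find that~\eqref{eq:e1} is equivalent to
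\[
a=-\tfrac j2\Theta F',\qquad X_0=\tfrac12F'-j\Theta a' .
\]
Equations~\eqref{eq:e2} and~\eqref{eq:e3} give $\omega_{u_{\ell-1}}=\sigma y_2$ and $\omega_{u_\ell}=(\sigma^2-1)y_2$, and therefore
\[
a_2'=\tfrac12EF_3,\qquad y_2=-\frac{2Ea_1}{\Delta},\qquad a_1'=E^2\frac{\bar\Delta}{\Delta}a_1,\qquad y_1=-\sigma y_2 .
\]
The limiting system is thus uniquely solvable for every $E$ on the unit circle. By compactness its inverse is uniformly bounded, so the exact solution differs from this one by $o(1)$.

In particular, $\varepsilon^2\omega_o=jE(\Theta F')_1/\Delta+o(1)$. Since $Z$ is symmetric, this is the first claim. For $F'=0$ and $F_3=1$, the port frequencies are $-\frac j2E\xi_2+\frac12\xi_3+o(1)$, which gives the second.
\end{proof}

Next we record how slowly the light bus interacts with the ports. For $0\le t\le\tau$, let
\[
p(t)=\sum_{k=0}^{\ell}\frac{(tA_0^\top)^k}{k!}\,z_o,\qquad d_\ell=\sum_{k\ge\ell}\frac{(3\tau)^k}{k!}.
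\]
Since $\tau/\ell\to0$, the number $d_\ell$ tends to zero faster than any power of $\ell$. For odd $k$, the vector $A_0^kz_o$ has no frequency component. For even $k$ it has no angle component, and its frequency component is supported within $k/2$ lines of $o$. Every port is at least $\ell+2$ lines from $o$, so
\begin{equation}\label{eq:support}
B^\top p(t)\text{ vanishes at the ports.}
\end{equation}
For the same reason, $(A^\top)^kz_o=(A_0^\top)^kz_o$ for $k\le\ell$. Moreover, $L\preceq2M$ gives $\|A_0\|\le\sqrt2$, and the port inertias are at least one, so $\|A\|\le3$. It follows that
\begin{equation}\label{eq:taylor}
\sup_{0\le t\le\tau}|e^{A^\top t}z_o-p(t)|\le d_\ell,\qquad\int_0^\tau|\varphi|^2\,dt=o(1).
\end{equation}

The next lemma says that the light bus can be estimated well from present measurements, but cannot be predicted from measurements that are $\tau$ old.

\begin{lemma}\label{lem:two}
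We have $z_o^\top P_0z_o\le\bar T/\rho(\kappa)+o(1)$ and $p(\tau)^\top P_0\,p(\tau)\ge\bar T-o(1)$.
\end{lemma}

\begin{proof}
Extend signals by zero to negative times. By time invariance, $\cS$ extends to an isometry of $L^2(\R)$. For a real signal $f$, let $\tilde f(\sigma)=\sqrt\varepsilon\,\hat f(j(1+\varepsilon\sigma/2))$ when $\sigma>-2/\varepsilon$, and $\tilde f(\sigma)=0$ otherwise. By Parseval's identity, $f\mapsto\tilde f$ is an isometry into $L^2(d\sigma/2\pi)$. In that space $\sqrt2/\Delta$ has norm one.

Set $E=1$ where $|\Omega^2-1|\ge1$. By Lemma~\ref{lem:freq}, $\bar E\tilde\varphi$ converges pointwise to $\sqrt2j\xi_1/\Delta$. These functions and their limit all have norm one, so the convergence also holds in $L^2$.

Let $\psi$ be the causal impulse response of $1/(s^2+s+1)$. For $c\in\mathbb C$, define
\[
\alpha_c(t)=\sqrt{2\varepsilon}\,\psi(\varepsilon t/2)\,\re(ce^{jt})\,\xi_3 .
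\]
On $\sigma>-2/\varepsilon$ we have $\tilde\alpha_c=\sqrt2\,[c/\Delta(\sigma)+\bar c/\Delta(\sigma+4/\varepsilon)]\xi_3$, and the second term tends to zero in $L^2$. Lemma~\ref{lem:freq} and dominated convergence now give, in $L^2$,
\begin{equation}\label{eq:L2}
\tilde\varphi=\frac{\sqrt2jE}{\Delta}\,\xi_1+o(1),\qquad
\widetilde{\cS\alpha_c}=\frac{\sqrt2jE}{\Delta}\,c\,\xi_2+o(1).
\end{equation}
Also $\|\alpha_c\|\to|c|$, and $\int_\tau^\infty|\alpha_c|^2\,dt\to0$ because $\varepsilon\tau\to\infty$.

On the ports, $T=\diag(\kappa,1,1)$. With $c_0=\xi_2^*T\xi_1$, the trace and determinant of its upper $2\times2$ block give
\[
\xi_1^*T\xi_1=\bar T,\qquad\xi_2^*T\xi_2=\kappa+1-\bar T,\qquad|c_0|^2=(\bar T-1)(\kappa-\bar T).
\]
Using $\alpha_c$ in~\eqref{eq:var}, we get $z_o^\top P_0z_o\le(\xi_1+c\xi_2)^*T(\xi_1+c\xi_2)+|c|^2+o(1)$. The minimum over $c$ of the main term is
\[
\bar T-\frac{|c_0|^2}{\kappa+2-\bar T}=\frac{\bar T+\kappa}{\kappa+2-\bar T}.
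\]
By~\eqref{eq:Tbar}, this proves the first claim.

For the second, let $z=e^{A^\top\tau}z_o$, so that $\varphi_z(t)=\varphi(t+\tau)$ for $t\ge0$. By~\eqref{eq:taylor} and~\eqref{eq:L2}, $\|\varphi_z\|_T^2=\bar T+o(1)$. Since $(T-\bar TI)\xi_1=c_0\xi_2$, equation~\eqref{eq:L2} also gives $(T-\bar TI)\varphi=\cS\alpha_{c_0}+o(1)$ in $L^2$. For any $\alpha\in L^2(\R_+)$, the signal $\cS\alpha$ is orthogonal to $\varphi_z$ and vanishes at negative times. Hence, uniformly in $\alpha$,
\begin{align*}
\langle T\varphi_z,\cS\alpha\rangle&=\langle(T-\bar TI)\varphi(\cdot+\tau),\cS\alpha\rangle\\
&=\langle\alpha_{c_0}(\cdot+\tau),\alpha\rangle+o(1)\|\alpha\|=o(1)\|\alpha\| .
\end{align*}
It follows that
\[
\|\varphi_z+\cS\alpha\|_T^2+\|\alpha\|_T^2\ge\bar T-o(1)-o(1)\|\alpha\|+\|\alpha\|^2\ge\bar T-o(1).
\]
So $z^\top P_0z\ge\bar T-o(1)$. We may replace $z$ by $p(\tau)$, by~\eqref{eq:taylor}, $|z|\le1$ and $\|P_0\|\le\kappa$.
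\end{proof}

\subsection{Minimax Optimality of iDroop}

Decentralized inverters could still try to signal to each other through the grid. To rule this out we use two standard facts, with mutual information $\mathcal I$ measured in nats.
\begin{enumerate}[(a)]
\item Let $d\Xi=a\,dt+dw$ on $[t_0,t_1]$, with $\Xi(t_0)=0$, where $w$ is a Brownian motion for a filtration $\mathcal F_t$ and $a$ is progressively measurable. The law of $\Xi$ has relative entropy at most $\frac12\Ex\int|a|^2dt$ with respect to Wiener measure~\cite{lehec}. Applying this conditionally on $\mathcal F_{t_0}$ gives the Gaussian channel bound $\mathcal I(\mathcal F_{t_0};\Xi)\le\frac12\Ex\int|a|^2dt$; see also~\cite{kzz}.
\item If $\zeta$ is Gaussian with variance $v$ and $\Psi$ is any random variable, then $\Ex(\zeta+\Psi)^2\ge v\,e^{-2\mathcal I(\zeta;\Psi)}$. This is the Gaussian rate-distortion bound~\cite{cover}.
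\end{enumerate}

\begin{lemma}\label{lem:dec}
If $\eta=\eta(\ell)>0$ is small enough, the network above satisfies
\[
M_o\Jc\le\frac{\bar T}{\rho(\kappa)}+o(1),\qquad M_o\Jd\ge\bar T-o(1).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cen}, the bound $P_\eta\preceq\kappa I$ and~\eqref{eq:mass}, we have $M_o\Jc\le z_o^\top P_\eta z_o+O(\varepsilon)$. Lemma~\ref{lem:two} and $P_\eta\to P_0$ give the first claim.

For the second, take any decentralized controller. Since $\bar T<\kappa$, we may assume that $M_oJ\le\kappa$, that is, $J\le\kappa\ell^{3/2}$. For $t\ge\tau$, put $t_0=t-\tau$ and $V(t)=\int_{t_0}^t\Ex|\omega|^2\,dt'$. Because $\ell$ is odd,
\[
A_0^\top p(s)-\dot p(s)=\frac{s^\ell}{\ell!}A_0^{\ell+1}z_o .
\]
Integrating the differential of $p(t-t')^\top x(t')$ over $t'\in[t_0,t]$ therefore gives
\begin{equation}\label{eq:split}
\sqrt{M_o}\,\omega_o(t)=p(\tau)^\top x(t_0)+\int_{t_0}^tp(t-t')^\top B\,dU(t')+\mathcal R(t),
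\end{equation}
where
\[
\mathcal R(t)=\int_{t_0}^t\Big[\frac{(t-t')^\ell}{\ell!}(A_0^{\ell+1}z_o)^\top x-\eta\,p(t-t')^\top B\omega\Big]dt'+\int_{t_0}^tp(t-t')^\top BK_p\,dw_p .
\]
The vector $A_0^{\ell+1}z_o$ has only a frequency component, so the first integral involves $\omega$ but not $\theta$. By~\eqref{eq:support}, the second involves only the intensities in~\eqref{eq:weak}. The Cauchy--Schwarz inequality and the It\^o isometry yield
\begin{equation}\label{eq:rem}
(\Ex\mathcal R(t)^2)^{1/2}\le(cd_\ell+C_\ell\eta)\sqrt{\tau V(t)}+C_\ell\sqrt\eta .
\end{equation}
Here $c$ depends only on $\kappa$, and $C_\ell$ only on $\kappa$ and $\ell$.

Let $\zeta$ be the inner product of $p(\tau)$ with the Kalman error at time $t_0$, as in the proof of Lemma~\ref{lem:cen}. It is Gaussian and independent of $\cY_{t_0}$. Its variance $v(t)$ increases to $v=p(\tau)^\top P_\eta p(\tau)$. Let $\Xi$ consist of the measurement increments on $[t_0,t]$ at the buses outside $\cP$.

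By~\eqref{eq:support}, the control integral in~\eqref{eq:split} involves only those buses. Since the controller is decentralized, the first two terms on the right of~\eqref{eq:split} sum to $\zeta+\Psi$, where $\Psi$ is determined by $\cY_{t_0}$ and $\Xi$. Let $\mathcal F_t$ be the filtration of all the noise. Fact (a) and~\eqref{eq:weak} give
\[
\mathcal I(\zeta;\Psi)\le\mathcal I(\zeta;\cY_{t_0},\Xi)=\mathcal I(\zeta;\Xi\mid\cY_{t_0})\le\mathcal I(\mathcal F_{t_0};\Xi)\le\tfrac12\eta V(t).
\]
Combining fact (b), the inequality $e^{-u}\ge1-u$ and~\eqref{eq:rem}, we obtain
\[
\sqrt{M_o\Ex|\omega(t)|^2}\ge\sqrt{v(t)}-\tfrac12\eta\sqrt v\,V(t)-(cd_\ell+C_\ell\eta)\sqrt{\tau V(t)}-C_\ell\sqrt\eta .
\]
Average over $t$ along a sequence of horizons that realizes the limit inferior defining $J$. The averages of $V(t)$ have limit superior at most $\tau J$. By concavity of the square root,
\[
\sqrt{M_oJ}\ge\sqrt v\,\big(1-\tfrac12\eta\tau J\big)-(cd_\ell+C_\ell\eta)\,\tau\sqrt J-C_\ell\sqrt\eta .
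\]
Since $J\le\kappa\ell^{3/2}$, we have $d_\ell\tau\sqrt J=o(1)$. For small enough $\eta(\ell)$, the terms containing $\eta$ are also $o(1)$, and Lemma~\ref{lem:two} gives $v\ge\bar T-o(1)$. None of these choices or error bounds depends on the controller.
\end{proof}

We can now state the main result.

\begin{theorem}[Price of decentralization]\label{th:main}
For every $\kappa\ge1$,
\[
\sup\frac{\Jd}{\Jc}=\sup\frac{\Ji(\nu^*,0)}{\Jc}=\big(\sqrt{2\kappa+2}-\sqrt\kappa\big)^2,
\]
where both suprema are over all connected networks~\eqref{eq:model}, of any size, with spread $\kappa$. They are unchanged if the graphs are restricted to have one cycle and maximum degree three.
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} gives $1\le\Jd/\Jc\le J^*/\Jc\le\rho(\kappa)$ on every network, which settles the case $\kappa=1$. For $\kappa>1$, the networks of Lemma~\ref{lem:dec} have spread $\kappa$, one cycle and maximum degree three. They satisfy $\Jd/\Jc\ge\rho(\kappa)-o(1)$.
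\end{proof}

No decentralized design therefore has a better guarantee in terms of $\kappa$ than the rule $\nu_i=\nu_i^*$, which uses three parameters of bus $i$ and nothing else. By~\eqref{eq:delta}, iDroop with small positive $\delta_i$ approaches this guarantee while keeping any prescribed steady-state gains.

Moderate heterogeneity costs little, since $\rho(\kappa)=1+(\kappa-1)^2/8+O((\kappa-1)^3)$ as $\kappa\to1$. For example, $\rho(2)\approx1.07$ and $\rho(4)\approx1.35$. For large spreads, $\rho(\kappa)\sim(3-2\sqrt2)\kappa$, so communication can reduce the variance by an arbitrarily large factor.

\begin{remark}
The networks in Lemma~\ref{lem:dec} are large, and their inertias and sensor accuracies vary widely. If the size or the parameter ranges are restricted, the upper bound remains valid, but we do not claim that it remains sharp.
\end{remark}

\section{Conclusions and Future Work}

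For the linearized swing model with white noise, no delay and no cost on control effort, the worst-case price of decentralization is exactly $\rho(\kappa)$, and locally tuned iDroop meets it as $\delta\to0$. On any fixed connected network with at least two buses, iDroop also strictly improves on every droop controller for almost all noise intensities.

One case of the comparison with droop control remains open. For the unweighted cost, we have not excluded nondegenerate droop controllers that iDroop cannot improve. By Theorem~\ref{th:droop}, such a controller would need $\kappa>1$, differences $r_i-\nu_i^*$ of both signs, and noise intensities in a null set. Measurement delays, turbine dynamics and limits on inverter power are natural next steps.

\end{document}
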